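# Online Learning with Several Sample Path Constraints: When Is the Convex Hull Tight?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a decision maker who plays repeatedly against Nature and must keep her average penalty vector in a closed convex set. Mannor, Tsitsiklis and Yu proved that the convex hull of the reward-in-hindsight is attainable, and that no continuous attainable function exceeds it when there is one inequality constraint. We give a necessary and sufficient condition for this tightness property, valid for every closed convex constraint set and almost every game. The hull is tight exactly when the Lagrange multipliers that appear together in its optimal decompositions are totally ordered, in an order determined by the constraint set. For polyhedral and other semi-algebraic constraint sets, the exceptional games lie in an algebraic hypersurface, and the condition decides tightness separately at every mixed action of Nature. When the condition fails, we construct a strategy that exceeds the hull. An example shows that some games must be excepted.

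## 1. Introduction

We study a repeated game between a decision maker (player P1) and Nature (player P2), about whose behavior nothing is assumed. Each stage gives P1 a reward and a vector of penalties. She wants a high average reward, and she must keep the average penalty in a given convex set. A transmitter that seeks high throughput under limits on both average power and average interference is a typical case. Her performance is compared with a function of the empirical distribution of Nature's actions.

Mannor, Tsitsiklis and Yu (2009) showed that the natural choice of this function, the constrained reward-in-hindsight, may be unattainable. Their main result is that its convex hull is attainable, and is the highest continuous attainable function when there is a single inequality constraint. They asked whether tightness persists for penalties of higher dimension.

We show that the answer depends on the game, and we identify the deciding property. The hull at a distribution $q$ is obtained by splitting $q$ into regimes, in each of which the constraints have a vector of shadow prices. If these vectors are totally ordered, Nature can present the regimes from the most expensive to the cheapest, and saving for later is useless. If two of them are incomparable, each of the two regimes has something that is worth more in the other. Then P1 can profit however Nature interleaves them, unless Nature can switch to a splitting with other prices. We prove that, for almost every game, Nature has no such alternative. The resulting criterion is Theorem 13.

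Section 2 gives the model and the order on prices. Section 3 characterizes attainable functions by finite scenario trees. In Section 4 we prove that ordered prices make the hull tight, and in Section 5 we exploit incomparable prices. Section 6 shows that the prices are generically unique. Section 7 contains the criterion and examples, and Section 8 lists some remaining questions.

## 2. Problem definition

A constrained game is a tuple $(A,B,R,C,T)$, where:

1. $A$ and $B$ are the finite action sets of P1 and P2.
2. $R(a,b)\in\mathbb R$ is the expected reward. We fix $M>0$ with $|R(a,b)|\le M$ for all $a,b$.
3. $C(a,b)\in\mathbb R^d$ is the expected penalty vector.
4. $T\subseteq\mathbb R^d$ is nonempty, closed and convex. It may be unbounded.

At stage $t$ the players, knowing the past, simultaneously choose $a_t$ and $b_t$. Given the past and these actions, the reward $r_t$ and penalty $c_t$ have means $R(a_t,b_t)$ and $C(a_t,b_t)$, and uniformly bounded second moments. Their averages over the first $t$ stages are $\hat r_t$ and $\hat c_t$. The empirical distribution of $b_1,\dots,b_t$ is $\hat q_t\in\Delta(B)$.

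We extend $R$ and $C$ bilinearly to mixed actions and write $e(b)$ for the point mass at $b$. Norms are Euclidean unless indicated.

### 2.1 Reward-in-hindsight

As in Mannor et al. (2009), we suppose throughout that the constraints can be met.

**Assumption 1** *For every $q\in\Delta(B)$ there is $p\in\Delta(A)$ with $C(p,q)\in T$.*

The reward-in-hindsight is
$$r^*(q)=\max\{R(p,q):\ p\in\Delta(A),\ C(p,q)\in T\}. \tag{2.1}$$
Its closed convex hull $r^c$ is the function whose epigraph is the closed convex hull of the epigraph of $r^*$. A finite closed convex function on a simplex is continuous (Rockafellar, 1970, Theorem 10.2), so $r^c$ is continuous.

### 2.2 The Objective

**Definition 1** *A function $f:\Delta(B)\to\mathbb R$ is* attainable *if P1 has a strategy such that, against every strategy of P2, almost surely,*
$$\liminf_{t\to\infty}\,(\hat r_t-f(\hat q_t))\ge0\qquad\text{and}\qquad \operatorname{dist}(\hat c_t,T)\to0 .$$

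Let
$$r^\dagger(q)=\sup\{f(q): f\text{ is continuous and attainable}\}.$$
Since $r^c$ is attainable, $r^\dagger\ge r^c$. The hull is *tight at $q$* if $r^\dagger(q)=r^c(q)$. Thus $r^c$ is the highest continuous attainable function if and only if it is tight at every $q$.

### 2.3 Shadow prices

Let $\sigma(\lambda)=\sup_{c\in T}\lambda\cdot c$. This function is subadditive and lower semicontinuous. A *price* is a vector $\lambda$ with $\sigma(\lambda)<\infty$. Define
$$h_0(\lambda,q)=\max_{p\in\Delta(A)}\big(R(p,q)-\lambda\cdot C(p,q)\big),\qquad h(\lambda,q)=h_0(\lambda,q)+\sigma(\lambda).$$
Since $\Delta(A)$ is compact, the minimax theorem gives
$$r^*(q)=\inf_\lambda h(\lambda,q). \tag{2.2}$$
This identity holds with any nonempty closed convex set in place of $T$, both sides being $-\infty$ if the program is infeasible. A minimizer in (2.2) is a Lagrange multiplier for (2.1), and we call it a *shadow price at $q$*.

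A *decomposition* of $q$ is a finite list of terms $(\alpha_i,q^i,\lambda_i)$, where $\alpha_i>0$, $q^i\in\Delta(B)$, each $\lambda_i$ is a price, and $\sum_i\alpha_iq^i=q$. In particular, $\sum_i\alpha_i=1$. Its *value* is $\sum_i\alpha_ih(\lambda_i,q^i)$, and
$$\sum_i\alpha_ih(\lambda_i,q^i)\ \ge\ \sum_i\alpha_ir^*(q^i)\ \ge\ r^c(q).$$
The decomposition is *optimal* if its value is $r^c(q)$. Its *price distribution* gives each $\lambda$ the mass $\sum_{i:\lambda_i=\lambda}\alpha_i$.

Some intermediate results use a strict form of Assumption 1. We will see that it holds in almost every game satisfying Assumption 1.

**Assumption 2** *There is $\delta>0$ such that, for every $q$, the set $T-C(\Delta(A),q)$ contains the ball of radius $\delta$ about the origin. Equivalently,*
$$\sigma(\lambda)-\min_p\lambda\cdot C(p,q)\ge\delta\|\lambda\|\qquad\text{for all }\lambda,q. \tag{2.3}$$

Under Assumption 2 we have
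$$h(\lambda,q)\ge\delta\|\lambda\|-M. \tag{2.4}$$
Hence shadow prices exist and have norm at most $2M/\delta$. By (2.2), $r^*$ is then Lipschitz continuous. The set
$$E=\operatorname{conv}\{(q,r^*(q)):q\in\Delta(B)\}$$
is therefore compact, $r^c(q)=\min\{r:(q,r)\in E\}$, and optimal decompositions exist. The weights of an optimal decomposition solve a linear program with $|B|$ equality constraints, so some optimal decomposition has at most $|B|$ terms.

**Definition 2** *Under Assumption 2, a point $q$ is* regular *if all its optimal decompositions have the same price distribution. The support of this distribution, a set of at most $|B|$ prices, is the* spectrum *of $q$.*

For prices $\lambda$ and $\lambda'$, let
$$D(\lambda,\lambda')=\sigma(\lambda')+\sigma(\lambda-\lambda')-\sigma(\lambda)\in[0,\infty].$$

**Definition 3** *We write $\lambda\succeq\lambda'$ if $D(\lambda,\lambda')=0$. Two prices are* comparable *if $\lambda\succeq\lambda'$ or $\lambda'\succeq\lambda$. A* chain *is a set of pairwise comparable prices.*

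By subadditivity, $D$ satisfies the triangle inequality. So $\succeq$ is transitive, and a finite chain can be listed in decreasing order.

If $T=\{c:c\le c_0\}$, the prices are the nonnegative vectors, and $\succeq$ is the componentwise order. If $T$ is a Euclidean ball of positive radius, such as an interval, then $\lambda\succeq\lambda'$ means that $\lambda'$ lies on the segment from $0$ to $\lambda$.

### 2.4 Related works

The closest result is Theorem 8 of Mannor et al. (2009), which establishes tightness when $T$ is a half-line. The idea of letting Nature sort the regimes by marginal value is theirs, and Section 4 extends it to the order $\succeq$. Our main contributions are the converse and the generic uniqueness of prices.

Bernstein and Shimkin (2015) approach the target set associated with $r^c$ at rate $t^{-1/2}$, by tracking a simulated play. We use their tracking argument in Section 3. Opportunistic approachability (Bernstein et al., 2014; Marinov et al., 2026) gives better guarantees when Nature confines her play to a subset of her actions. Mannor et al. (2014) show by examples that a convexified hindsight target can be improved in a related problem with vector rewards. AmaniHamedani and Walton (2026) optimize a constant, worst-case target under constraints. We know of no earlier necessary and sufficient condition for tightness of $r^c$ in a given game.

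Section 3 is close in spirit to the general descriptions of approachable sets by Spinat (2002) and As Soulaimani et al. (2009). Deducing generic uniqueness from differentiability of a value function is a classical device; see Drusvyatskiy et al. (2016) for generic properties of semi-algebraic programs. In our problem this device determines only certain averages of the prices, and only for almost every $q$. Section 6 supplies the two further arguments that are needed.

## 3. Attainability and Scenario Trees

We first remove randomness and simultaneous moves from the problem. Write $m(p,q)=(R(p,q),C(p,q),q)$.

A *scenario tree* is a rooted tree in which every node $v$ other than the root has a length $\alpha_v>0$ and a mixed action $q^v\in\Delta(B)$. From now on, "node" excludes the root. We write $u\le v$ if $u$ is on the path from the root to $v$, including $v$. A *plan* assigns some $p^v\in\Delta(A)$ to every node. Set
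$$s_v=\sum_{u\le v}\alpha_u,\qquad(\bar r_v,\bar c_v,\bar q_v)=\frac1{s_v}\sum_{u\le v}\alpha_u\,m(p^u,q^u).$$
The plan is *feasible* if $\bar c_v\in T$ for all $v$. It *secures* $f$ if, in addition, $\bar r_v\ge f(\bar q_v)$ for all $v$.

The *complete tree* has one node for each finite sequence $(q_1,\dots,q_t)$, with length $1$ and mixed action $q_t$. A plan on this tree is a *response rule*. It describes how P1 would play if P2 announced her mixed action at each stage.

**Proposition 4** *For a continuous function $f$, the following are equivalent:*

*(i) $f$ is attainable;*

*(ii) on every finite scenario tree, some plan secures $f$;*

*(iii) some response rule secures $f$.*

**Proof** *(i) implies (ii).* Fix a strategy that attains $f$, and a finite tree. P2 plays in epochs, ignoring P1's actions. Epoch $n$ has length $\lceil\tau_n\max_vs_v\rceil$, where $\tau_n\to\infty$ so fast that the earlier epochs have total length $o(\tau_n)$. In each epoch P2 privately draws a uniformly random leaf. For each node $v$ on the path to it, in order, she plays a block of $\lfloor\alpha_v\tau_n\rfloor$ independent draws from $q^v$. She fills the rest of the epoch with a fixed action.

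Let $F_{n,v}$ be the event that the path of epoch $n$ contains $v$. Its probability is positive and does not depend on $n$. On this event, the block of $v$ ends at a deterministic time $t_{n,v}$. Let $p^v_n$ be the conditional expectation, given $F_{n,v}$, of P1's empirical action distribution in that block. Pass to a subsequence along which $p_n^v\to p^v$ for all $v$. This defines a plan.

If $u\le v$, the play up to time $t_{n,u}$ has the same law given $F_{n,v}$ as given $F_{n,u}$. Under this law, each $b_t$ in the block of $u$ has distribution $q^u$ and is independent of $a_t$. Hence
$$\mathbb E\big[(\hat r_{t_{n,v}},\hat c_{t_{n,v}})\,\big|\,F_{n,v}\big]\to(\bar r_v,\bar c_v).$$
Also, $\hat q_{t_{n,v}}\to\bar q_v$ in conditional probability.

The variables $Z_t=(f(\hat q_t)-\hat r_t)^++\operatorname{dist}(\hat c_t,T)$ tend to zero almost surely and are bounded in $L^2$. So $\mathbb EZ_t\to0$, and therefore $\mathbb E[Z_{t_{n,v}}\mid F_{n,v}]\to0$. Jensen's inequality and the continuity of $f$ give $\bar c_v\in T$ and $\bar r_v\ge f(\bar q_v)$.

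*(ii) implies (iii).* The space of response rules is compact in the product topology. The requirements at each node define a closed subset of it. By (ii), any finitely many of these subsets intersect, so all of them do.

*(iii) implies (i).* We follow Bernstein and Shimkin (2015), allowing the response to depend on the past. Set $\xi_0=0$. At stage $t$, let $(p_t,q_t^*)$ be a saddle point of $(p,q)\mapsto\xi_{t-1}\cdot m(p,q)$, with $p$ minimizing and $q$ maximizing. Let $p_t^*$ be the response of the rule to $(q_1^*,\dots,q_t^*)$. P1 draws $a_t$ from $p_t$ and sets
$$\xi_t=\xi_{t-1}+m(p_t,e(b_t))-m(p_t^*,q_t^*).$$
The saddle point inequalities give $\xi_{t-1}\cdot(\xi_t-\xi_{t-1})\le0$, so $\|\xi_t\|^2=O(t)$.

The vectors $(r_t,c_t,e(b_t))-m(p_t,e(b_t))$ are martingale differences with bounded second moments, so their average tends to zero almost surely. It follows that
$$(\hat r_t,\hat c_t,\hat q_t)-\frac1t\sum_{\tau\le t}m(p_\tau^*,q_\tau^*)\to0\qquad\text{a.s.}$$
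The rule secures $f$, and $f$ is uniformly continuous. Hence $f$ is attained. ∎

The rule that solves (2.1) at every stage secures $r^c$, which recovers the attainability of the hull. We also obtain a formula for $r^\dagger$ that holds in every game.

**Corollary 5** *If $q$ has full support, then*
$$r^\dagger(q)=\inf_{\text{trees}}\ \max_{\text{feasible plans}}\ \min_{\text{leaves }v}\ \bar r_v,$$
*where the infimum is over finite scenario trees with $\bar q_v=q$ at every leaf.*

**Proof** Call the right side $V$, and note that $|V|\le M$. Proposition 4 gives $r^\dagger(q)\le V$.

For the converse, put $\rho(q')=\max_bq'(b)/q(b)$ and $f(q')=M-\rho(q')(M-V)$. Then $f$ is continuous and $f(q)=V$. Take any finite tree and any $\eta>0$. Attach to each node $v$ a new child $w$ with
$$\alpha_wq^w=s_v\big((\rho(\bar q_v)+\eta)q-\bar q_v\big).$$
The new nodes are exactly the leaves of the enlarged tree, and they satisfy $\bar q_w=q$. So some feasible plan has $\bar r_w\ge V$ at all of them. Since $s_w\bar r_w\le s_v\bar r_v+M(s_w-s_v)$, this plan satisfies $\bar r_v\ge f(\bar q_v)-\eta(M-V)$. Letting $\eta\to0$ and taking a limit of plans, we secure $f$ on the original tree. By Proposition 4, $f$ is attainable. ∎

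## 4. Tightness of the Convex Hull under Ordered Prices

The next bound holds in every game.

**Theorem 6** *Let $(\alpha_i,q^i,\lambda_i)_{i=1}^k$ be a decomposition of $q$, listed in any order, and put $s_j=\alpha_1+\dots+\alpha_j$. Then*
$$r^\dagger(q)\le\sum_{i=1}^k\alpha_ih(\lambda_i,q^i)+\sum_{j=1}^{k-1}s_jD(\lambda_j,\lambda_{j+1}).$$
*In particular, if the prices of some optimal decomposition of $q$ form a chain, the hull is tight at $q$.*

**Proof** Let $f$ be continuous and attainable. Apply Proposition 4 to the path with nodes $(\alpha_i,q^i)$. We obtain mixed actions $p^i$ with $f(q)\le\sum_i\alpha_iR(p^i,q^i)$ and $\bar c_j\in T$ for all $j$. By the definition of $h$,
$$R(p^i,q^i)\le h(\lambda_i,q^i)+\lambda_i\cdot C(p^i,q^i)-\sigma(\lambda_i).$$
Set $\lambda_{k+1}=0$. Summation by parts gives
$$\sum_{i=1}^k\alpha_i\big(\lambda_i\cdot C(p^i,q^i)-\sigma(\lambda_i)\big)=\sum_{j=1}^ks_j\big((\lambda_j-\lambda_{j+1})\cdot\bar c_j-\sigma(\lambda_j)+\sigma(\lambda_{j+1})\big).$$
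Since $\bar c_j\in T$, the $j$th term on the right is at most $s_jD(\lambda_j,\lambda_{j+1})$. As $D(\lambda_k,0)=0$, the bound follows. For the last assertion, list the chain in decreasing order. ∎

**Remark 7** *If $T$ is a half-line, any two prices are comparable. Theorem 6 and (2.2) then give $f(\sum_i\alpha_iq^i)\le\sum_i\alpha_ir^*(q^i)$ for every continuous attainable $f$ and every convex combination. Hence $f\le r^c$, which is Theorem 8 of Mannor et al. (2009).*

## 5. Exceeding the Convex Hull Using Arbitrage

We now prove the converse at regular points. The first step shows that, to hold P1 down to $r^c(q)$, Nature must offer each price of the spectrum for a fixed fraction of the time.

**Lemma 8** *Let Assumption 2 hold. Let $q$ be regular, with spectrum $\{\lambda_1,\dots,\lambda_k\}$ and corresponding masses $\alpha_1,\dots,\alpha_k$. There are disjoint nonempty compact sets $U_1,\dots,U_k\subseteq\Delta(B)$ such that:*

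*(i) $\lambda_i$ is the only shadow price at each point of $U_i$;*

*(ii) every probability measure $\nu$ on $\Delta(B)$ with mean $q$ and $\int r^*d\nu=r^c(q)$ satisfies $\nu(U_i)=\alpha_i$ for all $i$.*

**Proof** Let $G$ be the face of $E$ that contains $(q,r^c(q))$ in its relative interior. This face exists and is compact (Rockafellar, 1970, Section 18). Let $U=\{q':(q',r^*(q'))\in G\}$, a compact set.

If $q'\in U$, then $(q,r^c(q))$ is a convex combination, with positive weights, of $(q',r^*(q'))$ and a point of $E$. So $q'$ occurs in an optimal decomposition of $q$, and any shadow price at $q'$ can be used in that term. Two different choices would give different price distributions. Hence the shadow price at $q'$ is unique and belongs to the spectrum. The compact sets
$$U_i=\{q'\in U:h(\lambda_i,q')=r^*(q')\}$$
therefore partition $U$ and satisfy (i).

Let $\nu$ be as in (ii). Suppose that $\nu(U)<1$. Then there is a set of positive measure over which the graph of $r^*$ lies in a closed ball disjoint from $G$. The conditional mean of $(q',r^*(q'))$ on this set belongs to $E\setminus G$. It has positive weight in a representation of $(q,r^c(q))$ as a convex combination of points of $E$. This is impossible because $G$ is a face. Thus $\nu(U)=1$.

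Whenever $\nu(U_i)>0$, the conditional mean of $(q',r^*(q'))$ on $U_i$ is a finite convex combination of points of the compact graph of $r^*$ over $U_i$. Together these combinations form an optimal decomposition of $q$ that gives $\lambda_i$ the mass $\nu(U_i)$. Regularity yields (ii). Since such a measure $\nu$ exists, each $U_i$ is nonempty. ∎

**Theorem 9** *Let Assumption 2 hold, and let $q$ be a regular point whose spectrum is not a chain. There is a continuous function $\varphi$ with $\varphi(q)>0$ such that $r^c+\epsilon\varphi$ is attainable for all sufficiently small $\epsilon>0$.*

**Proof** By Proposition 4 it suffices to construct a response rule. Use the notation of Lemma 8, with $\lambda_1$ and $\lambda_2$ incomparable. In this proof, $\{i,j\}=\{1,2\}$.

*Step 1: two profitable trades.* Since $D(\lambda_i,\lambda_j)>0$, there are $w_i,w_i'\in T$ with
$$\lambda_j\cdot w_i'+(\lambda_i-\lambda_j)\cdot w_i>\sigma(\lambda_i).$$
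Put
$$\kappa_i=\sigma(\lambda_i)-\lambda_i\cdot w_i\ge0,\qquad g_i=\lambda_j\cdot(w_i'-w_i),\qquad\gamma=\min_{i=1,2}(g_i-\kappa_i)>0.$$
P1 will *open* a unit of trade $i$ by committing part of her penalty allowance to the point $w_i$. At price $\lambda_i$ this costs $\kappa_i$. She will *close* the unit by exchanging $w_i$ for $w_i'$. At price $\lambda_j$ this earns $g_i$.

*Step 2: the rule.* Let $\eta>0$ be less than half the distance between any two of $U_1,\dots,U_k$. Let $O_i$ be the open $\eta$-neighborhood of $U_i$ in $\Delta(B)$. A stage has *type $i$* if the announced action $q_t$ lies in $O_i$. Assume $\epsilon<\min(\alpha_1,\alpha_2)/2$.

P1 holds stocks $I_1,I_2$ of open trades, initially zero. At a stage of neither type she solves (2.1). At a stage of type $i$ she does the following.

1. She closes $y=\min(I_j,1/\alpha_i)$ units of trade $j$ and opens $x=1/\alpha_i-y$ units of trade $i$.
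2. She maximizes $R(p,q_t)$ subject to
$$C(p,q_t)\in(1-\epsilon x)T+\epsilon z,\qquad\text{where } z=xw_i+y(w_j'-w_j). \tag{5.1}$$

*Step 3: a single stage.* We claim that, for all sufficiently small $\eta$ and $\epsilon$, the program (5.1) is always feasible and its value is at least
$$r^*(q_t)+\epsilon\Big(yg_j-x\kappa_i-\frac{\gamma}{4\alpha_i}\Big). \tag{5.2}$$
Note that $x$, $y$ and $z$ are bounded independently of $\eta$ and $\epsilon$. By duality, the value is the infimum over prices of
$$J(\lambda)=h(\lambda,q_t)+\epsilon\big(\lambda\cdot z-x\sigma(\lambda)\big)=(1-\epsilon x)h(\lambda,q_t)+\epsilon xh_0(\lambda,q_t)+\epsilon\lambda\cdot z.$$
For small $\epsilon$, the second expression and (2.4) give $J(\lambda)\ge\delta\|\lambda\|/2-M$. Also $J(0)\le M$. So the program is feasible, and $J$ has a minimizer $\lambda^*$ with $\|\lambda^*\|\le4M/\delta$ and $|J(\lambda^*)|\le M$. Since $1-\epsilon x\ge1/2$, the numbers $\sigma(\lambda^*)$ are also uniformly bounded. The inequality $J(\lambda^*)\le J(\lambda_i)$ now gives
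$$r^*(q_t)\le h(\lambda^*,q_t)\le h(\lambda_i,q_t)+O(\epsilon). \tag{5.3}$$

Consider any sequence of such programs of type $i$ with $\eta,\epsilon\to0$. Along a subsequence, $q_t$ tends to some $q'\in U_i$ and $\lambda^*$ converges. Both outer terms of (5.3) tend to $r^*(q')=h(\lambda_i,q')$. By lower semicontinuity, the limit of $\lambda^*$ is a shadow price at $q'$, so it is $\lambda_i$ by Lemma 8(i). Since $h_0$ is continuous, (5.3) also gives $\sigma(\lambda^*)\to\sigma(\lambda_i)$.

Thus $(\lambda^*,\sigma(\lambda^*))\to(\lambda_i,\sigma(\lambda_i))$ uniformly as $\eta,\epsilon\to0$. The claim follows from
$$J(\lambda^*)\ge r^*(q_t)+\epsilon\big(\lambda^*\cdot z-x\sigma(\lambda^*)\big)\qquad\text{and}\qquad\lambda_i\cdot z-x\sigma(\lambda_i)=yg_j-x\kappa_i.$$
We fix such an $\eta$ for the rest of the proof.

*Step 4: the constraint.* Let $X_i$ and $Y_i$ be the total amounts of trade $i$ opened and closed by time $t$, so that $I_i=X_i-Y_i\ge0$. Summing over the stages, we find that the total penalty lies in
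$$\big(t-\epsilon(X_1+X_2)\big)T+\epsilon\sum_{i=1}^2\big(I_iw_i+Y_iw_i'\big).$$
The coefficients are nonnegative and add up to $t$. By convexity, the average penalty lies in $T$.

*Step 5: the reward.* For a probability measure $\nu$ on $\Delta(B)$, write $n_i=\nu(O_i)/\alpha_i$ and
$$\psi(\nu)=\gamma\min(n_1,n_2)-\max(\kappa_1,\kappa_2)\,|n_1-n_2|-\frac\gamma4(n_1+n_2).$$
There is a constant $K>0$ with $\psi\ge-K$.

Take $\nu=\nu_t$, the empirical measure of $q_1,\dots,q_t$. Then $tn_i=X_i+Y_j=I_i+Y_1+Y_2$. At most one stock is positive at any time, because a trade is opened only after the other stock is exhausted. Therefore
$$Y_1+Y_2=t\min(n_1,n_2),\qquad I_1+I_2=t|n_1-n_2|.$$
Sum (5.2) over the stages and use $Y_ig_i-X_i\kappa_i\ge\gamma Y_i-\kappa_iI_i$. The average reward at time $t$ is then at least
$$\int r^*d\nu_t+\epsilon\psi(\nu_t). \tag{5.4}$$

*Step 6: the function $\varphi$.* Write $\bar\nu$ for the mean of $\nu$. We claim that there is $\beta>0$ such that
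$$\|\bar\nu-q\|<\beta\quad\text{and}\quad\int r^*d\nu<r^c(\bar\nu)+\beta\qquad\Longrightarrow\qquad\psi(\nu)\ge\gamma/4. \tag{5.5}$$
Otherwise, take counterexamples $\nu^n$ with $\beta\to0$, and pass to a weakly convergent subsequence. Since $r^*$ and $r^c$ are continuous, the limit satisfies the hypotheses of Lemma 8(ii). It therefore gives mass $\alpha_i$ to $O_i$ and no mass to the boundary of $O_i$. Hence $\nu^n(O_i)\to\alpha_i$ and $\psi(\nu^n)\to\gamma/2$, a contradiction.

Neither $K$ nor $\beta$ depends on $\epsilon$. Define
$$\varphi(q')=\frac\gamma4-\Big(K+\frac\gamma4\Big)\min\Big(1,\frac{\|q'-q\|}\beta\Big),$$
and require also that $\epsilon\le\beta/(K+\gamma/4)$. We always have $\int r^*d\nu_t\ge r^c(\bar\nu_t)$. There are three cases.

- If $\|\bar\nu_t-q\|\ge\beta$, then $\psi(\nu_t)\ge-K=\varphi(\bar\nu_t)$.
- If $\int r^*d\nu_t\ge r^c(\bar\nu_t)+\beta$, then (5.4) is at least $r^c(\bar\nu_t)+\beta-\epsilon K\ge r^c(\bar\nu_t)+\epsilon\gamma/4$.
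- Otherwise, (5.5) gives $\psi(\nu_t)\ge\gamma/4$.

Since $\varphi\le\gamma/4$, in each case (5.4) is at least $(r^c+\epsilon\varphi)(\bar\nu_t)$. So the rule secures $r^c+\epsilon\varphi$. ∎

## 6. Regularity Is Generic

In this section $A$, $B$, $R$ and $T$ are fixed, and $C$ varies in $\mathbb R^{d|A||B|}$. Let $\mathcal S$ be the set of matrices $C$ that satisfy Assumption 2.

**Lemma 10** *The set $\mathcal S$ is open, and $r^c(q)$ is jointly continuous in $(C,q)\in\mathcal S\times\Delta(B)$. Almost every $C$ that satisfies Assumption 1 belongs to $\mathcal S$.*

**Proof** Moving each entry of $C$ by at most $\delta/2$ preserves (2.3), with constant $\delta/2$. So $\mathcal S$ is open and the shadow prices are locally uniformly bounded. By (2.2), $r^*$ is locally Lipschitz in $C$, uniformly in $q$. The same then holds for $r^c$, which gives joint continuity.

For $u:B\to\mathbb R^d$, let $C_u(a,b)=C(a,b)-u(b)$. The matrix $C_u$ satisfies Assumption 1 if and only if
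$$\sum_bq(b)u(b)\in C(\Delta(A),q)-T\qquad\text{for all }q.$$
These conditions define a convex set of functions $u$, and the boundary of a convex set has measure zero. If $u$ is in the interior, we may add any sufficiently small constant vector to it, so $C_u\in\mathcal S$. The set of matrices satisfying Assumption 1 is closed, hence measurable, and Fubini's theorem completes the proof. ∎

Fix $b\in B$ and a coordinate $l\in\{1,\dots,d\}$. Let $C^\theta$ be obtained from $C$ by subtracting $\theta$ from the $l$th coordinate of every entry in column $b$. This adds $\theta q(b)\lambda(l)$ to $h(\lambda,q)$. When $C^\theta\in\mathcal S$, the convex hull in the new game is therefore
$$\Phi(\theta,q)=\min\Big\{\sum_i\alpha_ih(\lambda_i,q^i)+\theta\sum_i\alpha_iq^i(b)\lambda_i(l)\Big\}, \tag{6.1}$$
where the minimum is over decompositions of $q$. It is concave in $\theta$ and convex in $q$. We call $(C,q)\in\mathcal S\times\Delta(B)$ a *kink* if, for some $(b,l)$, the function $\Phi(\cdot,q)$ is not differentiable at $0$.

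**Lemma 11** *If $C\in\mathcal S$ and $(C,q)$ is not a kink, then $q$ is regular.*

**Proof** By (6.1), for every optimal decomposition of $q$, the number $\sum_i\alpha_iq^i(b)\lambda_i(l)$ is a supergradient of $\Phi(\cdot,q)$ at $0$. So for each $l$, the vector
$$\sum_i\alpha_i\lambda_i(l)\,q^i \tag{6.2}$$
is the same for all optimal decompositions.

Take two optimal decompositions. Write them on a common list $(q^i,\lambda_i)_{i=1}^n$, with nonnegative weight vectors $\alpha$ and $\alpha'$ such that $\alpha+\alpha'$ is strictly positive. Let
$$L=\Big\{\beta\in\mathbb R^n:\sum_i\beta_iq^i=0\Big\}.$$
For $\beta\in L$ and small $\eta>0$, the weights $(\alpha+\alpha')/2\pm\eta\beta$ give two decompositions of $q$. Their values are at least $r^c(q)$ and have average $r^c(q)$, so both are optimal. Comparing their vectors (6.2), we get $\sum_i\beta_i\lambda_i(l)q^i=0$.

Thus $L$ is invariant under each map $(\beta_i)_i\mapsto(\lambda_i(l)\beta_i)_i$. It is then invariant under $(\beta_i)_i\mapsto(P(\lambda_i)\beta_i)_i$ for every polynomial $P$ on $\mathbb R^d$. Fix a price $\lambda$ on the list. Choose $P$ equal to $1$ at $\lambda$ and to $0$ at the other listed prices, and apply the map to $\alpha-\alpha'\in L$. This gives
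$$\sum_{i:\lambda_i=\lambda}(\alpha_i-\alpha_i')\,q^i=0.$$
Adding the coordinates shows that the two decompositions give $\lambda$ the same mass. ∎

A set is *semi-algebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. Polyhedra and balls are examples. We use four standard facts (van den Dries, 1998):

- Sets defined from semi-algebraic sets by first-order formulas are semi-algebraic.
- A semi-algebraic subset of $\mathbb R$ is finite or contains an interval.
- A semi-algebraic family of nonempty sets indexed by an interval has a semi-algebraic selection, and this selection is $C^1$ on a subinterval.
- A semi-algebraic set of measure zero lies in the zero set of a nonzero polynomial.

**Proposition 12** *For almost every $C\in\mathcal S$, almost every $q\in\Delta(B)$ is regular. If $T$ is semi-algebraic, then for every $C\in\mathcal S$ outside the zero set of some nonzero polynomial, every $q$ is regular.*

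**Proof** By Lemma 10, the one-sided derivatives of $\Phi(\cdot,q)$ at $0$ are Borel functions of $(C,q)$. So the set of kinks is Borel. For fixed $q$ and $(b,l)$, concavity allows only countably many points of nondifferentiability on each line $\{C^\theta\}$. Fubini's theorem and Lemma 11 give the first assertion.

Now let $T$ be semi-algebraic. Then so are $\mathcal S$ and the map $(C,q)\mapsto r^c(q)$ on $\mathcal S\times\Delta(B)$, because decompositions with at most $|B|$ terms suffice. Fix $(b,l)$ and a line $\{C^\theta\}$. Let $\Theta$ be the set of $\theta$ such that $C^\theta\in\mathcal S$ and, for some $q$, the function $\Phi(\cdot,q)$ is not differentiable at $\theta$. We show that $\Theta$ is finite.

Suppose not. The simplex has finitely many faces, so there are an interval of values $\theta$ and a single face whose relative interior contains a suitable $q(\theta)$ for each of them. Let $\ell(\theta)$ be a subgradient at $q(\theta)$ of the restriction of $\Phi(\theta,\cdot)$ to that face. Let $d^-(\theta)>d^+(\theta)$ be the left and right derivatives of $\Phi(\cdot,q(\theta))$ at $\theta$. We make these choices semi-algebraically, and shrink the interval so that $q(\cdot)$, $\ell(\cdot)$ and $d^\pm(\cdot)$ are $C^1$.

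For $\theta<\theta'$ in the interval, write $q=q(\theta)$, $q'=q(\theta')$ and
$$\Gamma=\Phi(\theta',q')-\Phi(\theta,q')-\Phi(\theta',q)+\Phi(\theta,q).$$
Concavity in the first variable gives
$$\Gamma\ge\big(d^-(\theta')-d^+(\theta)\big)(\theta'-\theta).$$
Convexity in the second variable gives
$$\Gamma\le\big(\ell(\theta')-\ell(\theta)\big)\cdot(q'-q)=O\big((\theta'-\theta)^2\big).$$
Dividing by $\theta'-\theta$ and letting $\theta'\downarrow\theta$, we get $d^-(\theta)\le d^+(\theta)$, a contradiction.

So $\Theta$ is finite for every line. By Fubini's theorem, applied to each $(b,l)$, the semi-algebraic set of matrices $C$ that have a kink at some $q$ has measure zero. It lies in the zero set of a nonzero polynomial, and Lemma 11 applies outside that set. ∎

## 7. The Tightness Criterion

We can now state the main result.

**Theorem 13** *Fix $A$, $B$, $R$ and any nonempty closed convex set $T\subseteq\mathbb R^d$. There is a set $N$ of Lebesgue measure zero such that the following hold for every penalty matrix $C\notin N$ satisfying Assumption 1.*

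*(a) Assumption 2 holds, and almost every $q\in\Delta(B)$ is regular.*

*(b) The hull is tight at a regular point $q$ if and only if the spectrum of $q$ is a chain.*

*(c) The function $r^c$ is the highest continuous attainable function if and only if the spectrum of every regular point is a chain.*

*If $T$ is semi-algebraic, then $N$ can be taken to be the zero set of a nonzero polynomial, and chosen so that the following also holds.*

*(d) Every $q$ is regular. Moreover, $r^c$ is the highest continuous attainable function if and only if the shadow prices at $q'$ and $q''$ are comparable whenever*
$$r^c\Big(\frac{q'+q''}2\Big)=\frac{r^*(q')+r^*(q'')}2. \tag{7.1}$$

**Proof** Part (a) follows from Lemma 10 and Proposition 12. Part (b) follows from Theorems 6 and 9. For (c), note that the regular points are dense, and that a continuous function which is at most $r^c$ on a dense set is at most $r^c$ everywhere.

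Let $T$ be semi-algebraic. The exceptional set of Lemma 10 is then semi-algebraic, so it too lies in the zero set of a nonzero polynomial. Together with Proposition 12, this gives $N$ and the regularity of every $q$.

If (7.1) holds, then $q'$ and $q''$, with their shadow prices and equal weights, form an optimal decomposition of their midpoint. So these prices belong to one spectrum. Conversely, any two prices in a spectrum come from two terms $(\alpha',q',\lambda')$ and $(\alpha'',q'',\lambda'')$ of an optimal decomposition. These terms satisfy (7.1). Otherwise we could remove weight $\min(\alpha',\alpha'')$ from each, insert an optimal decomposition of their midpoint, and lower the value. Hence the condition in (d) is equivalent to the condition in (c). ∎

When the criterion fails, there may be no function that takes the place of the hull.

**Corollary 14** *Let $T=\{c:c\le c_0\}$, and let $C$ be as in Theorem 13(d). Suppose that $q'$ and $q''$ satisfy (7.1), that their shadow prices $\lambda'$ and $\lambda''$ are incomparable, and that all components of $\lambda'$ are positive. Then there is no highest continuous attainable function.*

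**Proof** Such a function $f$ would satisfy $f\ge r^c$, and $f(q)>r^c(q)$ at the midpoint $q$. Take a plan $(p',p'')$ that secures $f$ on the path $q',q''$ with equal lengths. Equation (7.1) and the convexity of $r^c$ give $r^c(q')=r^*(q')$. Hence
$$R(p',q')\ge r^*(q')=h(\lambda',q')\ge R(p',q')+\lambda'\cdot\big(c_0-C(p',q')\big).$$
Since $C(p',q')\le c_0$, this forces $C(p',q')=c_0$. Feasibility at the second node then gives $C(p'',q'')\le c_0$. Therefore $f(q)\le(r^*(q')+r^*(q''))/2=r^c(q)$, a contradiction. ∎

### 7.1 Examples and Degenerate Cases

Let $T=\{c\in\mathbb R^2:c\le0\}$. Choose pairwise disjoint nonempty polytopes $P_b\subset\mathbb R^2_+$, one for each $b\in B$. The $\ell_1$ distance to $P_b$ is convex and piecewise linear, so for some finite set $A_b$ we can write
$$\operatorname{dist}_1(\lambda,P_b)=\max_{j\in A_b}(\rho_{bj}-\lambda\cdot c_{bj}).$$
Define a game by $A=\prod_bA_b$, $R(a,b)=\rho_{ba_b}$ and $C(a,b)=c_{ba_b}$. For $\lambda\ge0$,
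$$h(\lambda,q)=\sum_bq(b)\operatorname{dist}_1(\lambda,P_b).$$
For such $\lambda$ the left side of (2.3) equals $\lim_{s\to\infty}h(s\lambda,q)/s=\|\lambda\|_1$, so Assumption 2 holds. The function $r^*$ is nonnegative and vanishes exactly at the vertices of the simplex. Thus $r^c\equiv0$, and a decomposition is optimal exactly when each of its terms has the form $(\alpha,e(b),\lambda)$ with $\lambda\in P_b$.

First take $|B|=2$, $P_1=\{(1,2)\}$, and either $P_2=\{(2,3)\}$ or $P_2=\{(2,1)\}$. In both games every point is regular and $r^*(q)=2\min(q(1),q(2))$. By Theorem 6, the hull is tight everywhere in the first game. By Theorem 9, it is tight at no point of full support in the second. So $T$ and $r^*$ together do not determine tightness.

The same construction shows that the exceptional set $N$ is needed.

**Proposition 15** *There is a game with two inequality constraints, satisfying Assumption 2, in which $r^c$ is the highest continuous attainable function, although no point of full support has an optimal decomposition whose prices form a chain.*

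**Proof** Take $|B|=3$ and
$$P_1=\{(3/2,3/2)\},\qquad P_2=\{(s,1+s):0\le s\le1\},\qquad P_3=\{(1+s,s):0\le s\le1\}.$$
An optimal decomposition of a point $q$ of full support uses a price from each set. The only comparable pairs between $P_2$ and $P_3$ are $(1,2)\ge(1,0)$ and $(2,1)\ge(0,1)$. Neither $(1,2)$ nor $(2,1)$ is comparable with $(3/2,3/2)$. So the prices never form a chain.

Consider the tree that starts with $e(1)$ and then splits into two branches. One continues with $e(2),e(3)$ and the other with $e(3),e(2)$. Each node with action $e(b)$ has length $q(b)$. Take a plan that secures a continuous attainable function $f$. Along a given branch, let $x_b$ and $y_b$ be the reward and penalty at the node $e(b)$, each multiplied by its length. Then $x_b\le\lambda\cdot y_b$ for all $\lambda\in P_b$.

On the first branch, feasibility gives $y_1+y_2\le0$ and $y_1+y_2+y_3\le0$. Hence
$$x_2+x_3\le(1,2)\cdot y_2+(1,0)\cdot y_3=(0,2)\cdot y_2+(1,0)\cdot(y_2+y_3)\le-(1,2)\cdot y_1.$$
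By symmetry, $x_2+x_3\le-(2,1)\cdot y_1$ on the second branch. The branches share $x_1$ and $y_1$, so averaging gives
$$f(q)\le x_1-(3/2,3/2)\cdot y_1\le0.$$
By continuity, $f\le0=r^c$ on the whole simplex. ∎

## 8. Conclusions

For every closed convex constraint set and almost every game, the convex hull is the highest continuous attainable function exactly when the shadow prices in each spectrum are totally ordered. With one inequality constraint this condition is automatic. In exceptional games, Nature can also enforce the hull by randomizing the order of the regimes.

Several questions remain. First, when a spectrum is not a chain, Theorem 6 bounds the gap $r^\dagger-r^c$ and Corollary 5 expresses it as an infimum over trees, but we have no finite formula for it. Second, the function constructed in Theorem 9 exceeds $r^c$ near one point at a small cost elsewhere. We have not characterized the games in which the hull can be improved at no cost. Third, for polyhedral $T$ and rational data, the absence of kinks and the test in Theorem 13(d) are first-order statements and hence decidable. We have not determined their computational complexity.
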